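# Private Density Estimation on the Whole Line with Optimal Sample Size in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be an arbitrary probability distribution over $\mathbb R$ whose location and scale are unknown. We study the problem of estimating $p$ under $(\varepsilon,\delta)$-differential privacy, with error comparable to that of its best approximation by $t$ polynomial pieces of degree $d$. For any constant $\gamma>0$ and any $\delta\le\alpha\varepsilon/t$, we give an algorithm that uses
$$n=O\left(\frac{t(d+1)}{\alpha^2}+\frac{t\,(d+\log(\varepsilon/\delta))}{\alpha\varepsilon}\right)$$
draws, runs in expected time $n\cdot\mathrm{poly}(d,\log n)$, and outputs a histogram with $L_1$ error at most $(2+\gamma)\,\mathrm{opt}+\alpha$. We prove that this sample size is optimal up to a constant factor for every $t\ge 2$. An approximation factor below $2$ is known to be impossible even without privacy.

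As a consequence, mixtures of $k$ univariate Gaussians with arbitrary means and variances can be learned privately and agnostically in near-linear time. The previous learners for this class take time exponential in $k$. The main tool is a private substitute for approximate quantiles, which themselves cannot be computed privately over $\mathbb R$.

## 1 Introduction

In *density estimation* we are given independent draws from an unknown distribution and must output a distribution close to it. When the draws are records of individuals, we would also like the output to reveal little about any one of them. The standard formalization is differential privacy [DMNS06]. An algorithm $A$ is *$(\varepsilon,\delta)$-private* if
$$\Pr[A(X)\in E]\le e^{\varepsilon}\Pr[A(X')\in E]+\delta$$
for every event $E$ and all inputs $X,X'\in\mathbb R^n$ that differ in one entry.

Without privacy, univariate density estimation is well understood. Piecewise polynomials approximate most of the commonly studied families, including mixtures of Gaussians and of log-concave densities [CDSS14a]. They can be fitted in near-linear time, even when the model is misspecified [CDSS14b, ADLS17, HJOR22].

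These algorithms begin by cutting the line at order statistics of the sample, and that step has no private analogue. Over an infinite ordered domain, no private algorithm can even return a point between the smallest and the largest input [BNSV15]. Existing private learners therefore assume a finite domain or bounded parameters, or they search over exponentially many hypotheses. This leads to the following question:

> *Can structured distributions over $\mathbb R$ be learned privately and efficiently with no bounds on their parameters? If so, exactly how many draws are needed?*

We answer both parts for piecewise polynomials. Let $\mathcal P_{t,d}$ be the class of functions that are a polynomial of degree at most $d$ on each of at most $t$ disjoint bounded intervals, and vanish elsewhere. We write $\|\cdot\|$ for the $L_1$ norm, and more generally for the total variation norm of a signed measure. For any distribution $p$ over $\mathbb R$, let $\mathrm{opt}_{t,d}(p)=\inf_{q\in\mathcal P_{t,d}}\|p-q\|$. A *histogram* is a piecewise constant probability density.

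**Theorem 1 (Main).** *Fix a constant $\gamma\in(0,1]$. Let $t\ge1$, $d\ge0$, $\alpha\in(0,1/2]$, $\varepsilon\in(0,1]$ and $0<\delta\le\alpha\varepsilon/t$. There is an $(\varepsilon,\delta)$-private algorithm that takes*
$$n=O\left(\frac{t(d+1)}{\alpha^2}+\frac{t\,(d+\log(\varepsilon/\delta))}{\alpha\varepsilon}\right)$$
*independent draws from an arbitrary distribution $p$ over $\mathbb R$, runs in expected time $n\cdot\mathrm{poly}(d,\log n)$, and outputs a histogram $h$ such that*
$$\|h-p\|\le(2+\gamma)\,\mathrm{opt}_{t,d}(p)+\alpha$$
*with probability at least $9/10$.*

The condition on $\delta$ is weaker than the customary requirement $\delta\le 1/n$. The constant hidden in the sample size is $O(\gamma^{-3})$.

The difficulty is that the $t$ pieces may lie at unrelated locations and scales. Moreover, the part of $p$ that they do not explain may be one of the distributions on which private quantile estimation fails. The algorithm has to find all the pieces at once, and it cannot afford a privacy cost that grows with the number of pieces or scales examined.

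**Applications.** For a class $\mathcal C$ of densities, say that an algorithm *learns $\mathcal C$ agnostically* if, for every $p$, its output satisfies $\|h-p\|\le(2+\gamma)\inf_{f\in\mathcal C}\|p-f\|+\alpha$ with probability at least $9/10$.

**Corollary 2.** *Let $\gamma,\alpha,\varepsilon$ be as in Theorem 1 and let $0<\delta\le\alpha\varepsilon/k$. The following classes can be learned agnostically by $(\varepsilon,\delta)$-private algorithms in expected time $\tilde O(n)$:*

*(a) all mixtures of $k$ univariate Gaussians, with*
$$n=O\left(\frac{k\log(1/\alpha)}{\alpha^2}+\frac{k\log(\varepsilon/\delta)}{\alpha\varepsilon}\right);$$

*(b) all mixtures of $k$ univariate log-concave densities, with*
$$n=\tilde O\left(\frac{k}{\alpha^{5/2}}+\frac{k}{\alpha^{3/2}\varepsilon}\right)+O\left(\frac{k\log(\varepsilon/\delta)}{\alpha\varepsilon}\right).$$

To our knowledge, no private algorithm running in time polynomial in $k$ was known for either class, even when $p$ belongs to the class.

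For Gaussian mixtures, Aden-Ali, Ashtiani and Liaw [AAL21] gave a sample bound quadratic in $k$. Ashtiani, Majid and Narayanan [AMN24] improved it to $\tilde O(k/\alpha^2+k\log(1/\delta)/(\alpha\varepsilon))$. Both algorithms take time exponential in $k$. They output a Gaussian mixture, whereas ours outputs a histogram. In part (a), the first term is the sample size of the non-private algorithm of [ADLS17], and the second is optimal up to a constant factor.

We also show that every term of Theorem 1 is needed.

**Theorem 3 (Lower bound, informal statement).** *For $t\ge2$, the sample size in Theorem 1 is optimal up to a constant factor. This holds even if $p\in\mathcal P_{t,d}$ and the running time is unrestricted.*

The precise statement is Theorem 13 in Section 4. As for the approximation factor, Chan, Diakonikolas, Servedio and Sun [CDSS14b] proved that no finite sample size achieves a factor below $2$, already for $t=2$ and $d=0$ and without privacy.

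**Related work.** Diakonikolas, Hardt and Schmidt [DHS15] learn structured distributions over $\{1,\dots,N\}$ by releasing a private distribution function and then running a non-private learner. By [BNSV15], any such release needs a sample size that grows with $N$. Theorem 1 shows that the learning problem itself has no such dependence.

Private hypothesis selection [BKSW19] applies to any class with a suitable cover, in time that grows with the size of the cover. Recent work shows that learnable classes of distributions are privately learnable in general [AAB+26]. Our concern is the exact sample size and the running time for particular classes. Afzali, Ashtiani and Sabato [AAS26] give efficient agnostic learners for piecewise polynomials in the more restrictive local model. Their sample size is quadratic in the number of pieces and depends on range and discretization parameters.

Efficient private algorithms for Gaussian mixtures have concentrated on parameter recovery, under separation assumptions or for a constant number of components [KSSU19, AAL23]. The location and scale of a single well-behaved distribution can be found privately without prior bounds [DL09, KV18, ASSU24]. Techniques that we borrow are credited where they are used.

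## 2 Preliminaries

Throughout, $D=d+1$, and $C$ denotes a sufficiently large absolute constant. For a signed measure $\mu$, we write $\|\mu\|_I$ for the norm of its restriction to $I$. We identify integrable functions with measures. We write $\hat p$ for the empirical distribution of the input and $p^\circ$ for the density of the absolutely continuous part of $p$. The *breakpoints* of $q\in\mathcal P_{t,d}$ are the at most $2t$ endpoints of its intervals.

Running times are in the unit-cost real model, with floors, elementary functions and uniform random reals. Only the output of an algorithm is released.

**The $\mathcal A_k$ norms.** Let $\|\mu\|_{\mathcal A_k,I}$ be the supremum of $\sum_{i=1}^k|\mu(J_i)|$ over disjoint intervals $J_1,\dots,J_k\subseteq I$. We omit $I$ when $I=\mathbb R$. The following properties are immediate from the definition.

- We have $\|\mu\|_{\mathcal A_k,I}\le\|\mu\|_I$. Equality holds if $I$ splits into $k$ intervals on each of which $\mu$ has constant sign.
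- We have $\|\mu\|_{\mathcal A_{jk},I}\le j\|\mu\|_{\mathcal A_k,I}$.
- For disjoint intervals $I_i\subseteq I$, we have $\sum_i\|\mu\|_{\mathcal A_{k_i},I_i}\le\|\mu\|_{\mathcal A_{\sum_i k_i},I}$.

Unions of $k$ intervals have VC dimension $2k$, so the VC inequality [DL01] gives
$$\mathbb E\,\|\hat p-p\|_{\mathcal A_k}=O(\sqrt{k/n}).\tag{1}$$

**Privacy tools.** We use the following standard facts; see [DR14]. Privacy is preserved by post-processing, and the parameters $(\varepsilon,\delta)$ add under adaptive composition. Let $\mathrm{Lap}(\sigma)$ be the Laplace distribution with scale $\sigma$, so that $\Pr[|\mathrm{Lap}(\sigma)|>\ell\sigma]=e^{-\ell}$.

- *Laplace mechanism.* Suppose a vector changes by at most $s$ in $\ell_1$ norm when one entry of the input changes. Then adding independent $\mathrm{Lap}(\sigma)$ noise to its coordinates is $(s/\sigma,0)$-private.
- *AboveThreshold* [DR14, Theorem 3.23]. Suppose each of the numbers $c_1,c_2,\dots$ changes by at most $s$ when one entry of the input changes. Let $\xi\sim\mathrm{Lap}(\sigma)$ and $\nu_b\sim\mathrm{Lap}(2\sigma)$ be independent. Then reporting the first $b$ with $c_b+\nu_b\ge\tau+\xi$, or that there is none, is $(2s/\sigma,0)$-private.

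**Flattening a polynomial.** The *Chebyshev partition* of a bounded interval $I$ into $B$ cells is the affine image of the partition of $[-1,1)$ at the points $\cos(i\pi/B)$. Let $F_I^B\mu$ be the function that equals $\mu(J)/|J|$ on each cell $J$. Then $\|F_I^B\mu\|\le\|\mu\|_{\mathcal A_B,I}$. The next lemma collects two classical estimates.

**Lemma 4.** *Every polynomial $u$ of degree at most $d$ satisfies*
$$\text{(i)}\ \ \sup_I|u|\le\frac{12D^2}{|I|}\|u\|_I,\qquad\qquad\text{(ii)}\ \ \|u-F_I^Bu\|_I\le\frac{60D}{B}\|u\|_I .$$

*Proof.* We may take $I=[-1,1)$. Let $W(\varphi)=u(\cos\varphi)$ and $E=\int_0^\pi|W|$. The function $W$ has at most $2D$ nonzero Fourier coefficients, each of modulus at most $E/\pi$. Hence $\sup|W|\le 2DE/\pi$.

The angles within $\pi/(8D)$ of $0$ or $\pi$ therefore contribute at most $E/2$ to $E$. At all other angles $\sin\varphi\ge1/(4D)$. Since $\|u\|_I=\int_0^\pi|W|\sin\varphi\,d\varphi$, we get $E\le 8D\|u\|_I$, and (i) follows.

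For (ii), let $\bar u$ be the mean of $u$ on a cell $[a,b)$. Then
$$\int_a^b|u-\bar u|\le\frac1{b-a}\int_a^b\!\!\int_a^b|u(x)-u(y)|\,dx\,dy\le\int_a^b2\min(x-a,b-x)\,|u'(x)|\,dx .$$
Starting from $x$ and moving towards the nearer of $\pm1$, one reaches an endpoint of the cell within distance $(\pi/B)\sqrt{1-x^2}$. Therefore
$$\|u-F_I^Bu\|_I\le\frac{2\pi}B\int_0^\pi|u'(\cos\varphi)|\sin^2\varphi\,d\varphi .$$
The trigonometric polynomial $V=W\sin\varphi$ has degree at most $D$, and $u'(\cos\varphi)\sin^2\varphi=W\cos\varphi-V'$. Bernstein's inequality in $L_1$ gives $\int_0^\pi|V'|\le D\int_0^\pi|V|=D\|u\|_I$. So the last integral is at most $9D\|u\|_I$, and $18\pi\le 60$. ∎

## 3 The algorithm and its analysis

We prove Theorem 1 in three steps. Section 3.1 treats the case in which the breakpoints are known to lie on a given finite grid. Section 3.2 shows how to find a grid privately with no assumption on $p$. Section 3.3 shows that moving the breakpoints onto this grid costs only an additive $O(\alpha)$, and deduces Theorem 1 and Corollary 2.

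### 3.1 The algorithm for a known grid

Let $G=\{g_0<\dots<g_N\}$ with $N\ge1$. We call $q\in\mathcal P_{t,d}$ *aligned* with $G$ if all of its breakpoints lie in $G$.

**Theorem 5.** *Let $\alpha,\varepsilon,\gamma\in(0,1]$ and*
$$n\ge C\gamma^{-3}\left(\frac{tD}{\alpha^2}+\frac{t(D+\log N)}{\alpha\varepsilon}\right).$$
*For every fixed $G$, the algorithm* `Learn-on-Grid` *is $(\varepsilon,0)$-private and runs in expected time $(n+N)\,\mathrm{poly}(D,1/\gamma,\log(nN))$. With probability at least $19/20$, it outputs a histogram $h$ such that*
$$\|h-p\|\le(2+\gamma)\|p-q\|+15\alpha\quad\text{for every aligned }q\in\mathcal P_{t,d}.$$
*The accuracy guarantee also holds when $G$ is a grid of at most $N+1$ points chosen using the same sample.*

#### 3.1.1 Intuition for the algorithm

We measure how far the data on an interval $I$ are from a single polynomial by the *cost*
$$c(I)=\min_{\deg u\le d}\|\hat p-u\|_{\mathcal A_D,I},$$
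as in [ADLS17]. The cost can only increase when $I$ grows. It depends only on the input points in $I$, and it changes by at most $2/n$ when one of them changes.

We scan the grid from left to right and cut whenever the cost of the current interval appears to exceed a threshold $\tau$. Each input point then takes part in a single run of AboveThreshold, as in the private partitioning procedure of [DNRR15]. The scan reveals the cuts but no fitted polynomial, so its privacy cost does not depend on $d$.

The right threshold depends on the unknown optimal error, and we try doubling guesses for it, as in [CDSS14b]. A larger threshold tolerates proportionally more noise. All the guesses together therefore cost only a constant times the privacy of the smallest one.

Once the partition is fixed, we release $O(D)$ noisy counts for each piece. We fit a polynomial to these counts and add back the residual. Hao, Jain, Orlitsky and Ravindrakumar [HJOR22] used this correction to approach the factor $2$ without privacy.

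#### 3.1.2 The algorithm

Set $\eta=\gamma/5$, $R=\lceil60/\eta\rceil$, $B=RD$ and $T=\lceil96tR/\eta\rceil$. Write $F_I=F_I^B$ and $H=[g_0,g_N)$.

> **Algorithm** `Learn-on-Grid`
>
> **Input:** $n$ points, the grid $G$, and the parameters above.
>
> 1. For $j=0,1,\dots,\lceil\log_2(16/\alpha)\rceil$, make the following *pass*.
>
>    (a) Let $\tau_j=2^j\alpha/T$, $\ell_j=\ln(400N)+j$ and $\sigma_j=\tau_j/(6\ell_j)$. Draw independent $\xi_0,\dots,\xi_{N-1}\sim\mathrm{Lap}(\sigma_j)$ and $\nu_1,\dots,\nu_N\sim\mathrm{Lap}(2\sigma_j)$. Set $a=0$.
>
>    (b) While $a<N$, look for the first $b>a$ such that
>    $$c([g_a,g_b))+\nu_b\ge\tau_j+\xi_a.\tag{2}$$
>    If there is one, record a *halt*, create the pieces $[g_a,g_{b-1})$ (if nonempty) and $[g_{b-1},g_b)$, and set $a=b$. Otherwise create the piece $[g_a,g_N)$ and end the pass.
>
> 2. Let $\mathcal I$ be the partition of $H$ created by the first pass with fewer than $T$ halts. If there is no such pass, let $\mathcal I=\{H\}$.
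>
> 3. For each $I\in\mathcal I$, add independent $\mathrm{Lap}(4/(n\varepsilon))$ noise to the empirical mass of each of its $B$ Chebyshev cells. Let $y_I$ be the function that is constant on each cell and has these noisy masses.
>
> 4. For each $I\in\mathcal I$, find a polynomial $u_I$ of degree at most $d$ with $\|F_Iu_I-y_I\|\le2\min_{\deg u\le d}\|F_Iu-y_I\|$. Define $h_0=y_I+u_I-F_Iu_I$ on $I$.
>
> 5. Obtain $h_1$ from $h_0$ by replacing each summand $u_I$ with $F_I^{B'}u_I$, where $B'=D\lceil60/\alpha\rceil$. Extend $h_1$ by a constant on $[g_N,g_N+1)$ and by zero elsewhere, so that $\int h_1=1$. Output $h=h_1^+/\int h_1^+$.

#### 3.1.3 Analysis of the algorithm and proof of Theorem 5

We begin with privacy and running time, which hold for every input.

**Lemma 6.** `Learn-on-Grid` *is $(\varepsilon,0)$-private.*

*Proof.* Fix a pass $j$ and a possible sequence of halting indices. Its probability is a product with one factor for each iteration of Step 1(b), because different iterations use different noise variables. The factor for an iteration that starts at $a$ and ends at $b$ depends only on the input points in $[g_a,g_b)$.

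These intervals are disjoint, so replacing one point affects at most two factors. Each iteration is a run of AboveThreshold with $s=2/n$, so each affected factor changes by a ratio of at most $e^{4/(n\sigma_j)}$. The total privacy parameter of Step 1 is therefore at most
$$\sum_{j\ge0}\frac8{n\sigma_j}=\frac{48T}{n\alpha}\sum_{j\ge0}\frac{\ell_j}{2^j}\le\frac{192\,T\ell_0}{n\alpha}\le\frac\varepsilon2 .$$
Step 3 is the Laplace mechanism with $s=2/n$, so it is $(\varepsilon/2,0)$-private. The remaining steps are post-processing. ∎

**Lemma 7.** `Learn-on-Grid` *can be implemented in expected time $(n+N)\,\mathrm{poly}(D,1/\gamma,\log(nN))$.*

*Proof.* *Evaluating the cost.* If $I$ contains $k$ input points, then $c(I)$ can be computed to within $\zeta$ in time $(k+1)\,\mathrm{poly}(D,\log(n/\zeta))$. We follow [ADLS17]. Rescale $I$ to $[-1,1)$. A minimizer has $\|u\|_I=\|u\|_{\mathcal A_D,I}\le2$, so by Lemma 4(i) its Chebyshev coefficients lie in a ball of radius $\mathrm{poly}(D)$. The objective is convex and Lipschitz in these $D$ coefficients, and an optimal family of $D$ intervals gives a subgradient.

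The distribution function of $\hat p-u$ is monotone between consecutive input points and roots of $u$. So the intervals may be taken to end at these points, included or excluded, or at the ends of $I$. After approximating the roots, dynamic programming finds a nearly optimal family in $O((k+D)D)$ operations. The ellipsoid method then gives the stated time.

*Deciding (2).* We increase the precision until the answer is certain. Each $\nu_b$ has density at most $n$. So in a given pass, the probability that the two sides of (2) are within $\zeta$ for some pair $(a,b)$ is at most $2N^2n\zeta$. The number of bits of precision needed is thus $O(\log(nN))$, with an exponential tail.

*Finding the first $b$.* Suppose $b$ satisfies (2), and $b'>b$ has $\nu_{b'}\ge\nu_b$. Then $b'$ also satisfies (2), because the cost is monotone. To decide whether some $b\in(a,e]$ satisfies (2), it therefore suffices to test the indices at which $\nu_e,\nu_{e-1},\dots,\nu_{a+1}$ reaches a new maximum. These can be listed using precomputed pointers to the previous larger value. Their number is at most a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1e$. Its maximum over $e$ is thus $O(\log 2N)$, with an exponential tail.

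Define the weight of $(a,e]$ as $e-a$ plus the number of input points in $[g_a,g_e)$. For $i=0,1,\dots$, apply the test to the largest $e$ whose weight is at most $2^i$, until it succeeds or $e=N$. Then finish by binary search. This takes $O(\log(nN))$ tests, all on ranges whose weight is at most twice the weight consumed by the iteration. The consumed weights in a pass sum to at most $n+N$.

*The remaining steps.* There are at most $2T$ pieces. Step 4 is an $\ell_1$ regression problem with $B$ rows and $D$ unknowns. Least squares solves it to within a factor $\sqrt B$, and the ellipsoid method improves this to a factor $2$ in time $\mathrm{poly}(B)$. Step 5 creates $O(T(B+B'))=O(n)$ bins. ∎

We turn to accuracy. Let $K=2TB+4tD$. Let $Z_I$ be the sum of the absolute values of the noise added on $I$ in Step 3. We assume the following events from now on.

- **(E1)** $\|\hat p-p\|_{\mathcal A_K}\le\alpha$.
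- **(E2)** In every pass $j$, all $|\xi_a|\le\tau_j/6$ and all $|\nu_b|\le\tau_j/3$.
- **(E3)** $\sum_{I\in\mathcal I}Z_I\le\alpha$.

Each fails with probability at most $1/100$. For (E1), use (1) and Markov's inequality, with $K=O(tD/\gamma^3)$. For (E2), the failure probability is at most $\sum_j2Ne^{-\ell_j}$. For (E3), use Markov's inequality and $\mathbb E\sum_IZ_I\le8TB/(n\varepsilon)$. The event (E1) does not involve $G$, and the other two concern fresh noise. This is why $G$ may depend on the sample.

Fix an aligned $q$. The zero function is aligned, so we may assume $\|p-q\|\le1$. Put $\Delta=\|p-q\|+\alpha\le2$.

**Lemma 8.** *Every $I\in\mathcal I$ that has a breakpoint of $q$ in its interior satisfies $c(I)\le12\Delta/T$.*

*Proof.* By (E2), an interval tested in pass $j$ has cost at least $\tau_j/2$ if it causes a halt, and cost at most $3\tau_j/2$ if it does not.

Suppose pass $j$ has at least $T$ halts. The intervals causing the first $T$ halts are disjoint, and at least $T-2t\ge T/2$ of them have no breakpoint in their interior. On each such interval $J$ the function $q$ is a single polynomial, so $c(J)\le\|\hat p-q\|_{\mathcal A_D,J}$. Summing and using (E1),
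$$\frac T2\cdot\frac{\tau_j}2\le\|\hat p-q\|_{\mathcal A_{TD}}\le\Delta .$$
Thus every pass with $\tau_j>4\Delta/T$ has fewer than $T$ halts. The last pass is of this kind, and $\tau_0\le\Delta/T$. Hence Step 2 selects a pass with $\tau_j\le8\Delta/T$.

A piece with an interior breakpoint is not of the form $[g_{b-1},g_b)$, since $q$ is aligned. It was therefore tested and caused no halt, so its cost is at most $3\tau_j/2\le 12\Delta/T$. ∎

The next lemma explains the purpose of Step 4.

**Lemma 9.** *For every $I\in\mathcal I$ and every polynomial $u$ of degree at most $d$,*
$$\|u_I-u\|_I\le4\|y_I-F_Iu\|\qquad\text{and}\qquad\|h_0-u\|_I\le(1+4\eta)\big(\|\hat p-u\|_{\mathcal A_B,I}+Z_I\big).$$

*Proof.* Let $f=u_I-u$. The choice of $u_I$ gives $\|F_If\|\le3\|y_I-F_Iu\|$. Lemma 4(ii) gives $\|f-F_If\|_I\le\eta\|f\|_I$. Hence $\|f\|_I\le\|F_If\|/(1-\eta)$, which proves the first inequality.

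For the second, write $h_0-u=(y_I-F_Iu)+(f-F_If)$ and note that $\|y_I-F_Iu\|\le\|\hat p-u\|_{\mathcal A_B,I}+Z_I$. ∎

**Proof of Theorem 5.** Let $j_I$ be the number of breakpoints of $q$ in the interior of $I$. If $j_I=0$, then Lemma 9 applies with $u=q$.

If $j_I\ge1$, let $u$ attain the minimum in $c(I)$. Since $B=RD$, Lemma 9 gives
$$\|h_0-u\|_I\le2R\,c(I)+(1+4\eta)Z_I .$$
The interval $I$ splits into at most $(j_I+1)D$ intervals on which $u-q$ has constant sign. Therefore
$$\|u-q\|_I\le(j_I+1)\,c(I)+\|\hat p-q\|_{\mathcal A_{(j_I+1)D},I}.$$

Now sum over all pieces. The indices of the $\mathcal A$-norms of $\hat p-q$ add up to at most $K$. Since $\sum_Ij_I\le2t$, the coefficients of the terms $c(I)$ add up to at most $8tR$. By (E1), (E3) and Lemma 8,
$$\|h_0-q\|_H\le(1+4\eta)\big(\|p-q\|_H+2\alpha\big)+\frac{96tR}{T}\Delta\le\|p-q\|_H+\gamma\|p-q\|+5\alpha .$$

It remains to account for Step 5. Lemma 9 with $u=0$ gives $\sum_I\|u_I\|_I\le4\sum_I\|y_I\|\le8$. Hence $\|h_1-h_0\|_H\le8\alpha$ by Lemma 4(ii).

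Flattening preserves integrals, so $\int_Hh_1=\sum_I\int y_I$, which is within $2\alpha$ of $p(H)$. Since $q$ vanishes outside $H$,
$$\|h_1-p\|_{\mathbb R\setminus H}\le2p(\mathbb R\setminus H)+2\alpha=2\|p-q\|_{\mathbb R\setminus H}+2\alpha .$$
Combining these bounds by the triangle inequality gives $\|h_1-p\|\le(2+\gamma)\|p-q\|+15\alpha$.

Finally, $h$, $h_1$ and $p$ all have total mass one, and $h\le h_1^+$. Therefore
$$\|h-p\|=2\|(h-p)^+\|\le2\|(h_1-p)^+\|=\|h_1-p\|.$$
Together with Lemmas 6 and 7, this proves the theorem. ∎

### 3.2 Dealing with unknown locations and scales

We would like a grid all of whose gaps have small mass under $p$, but no private algorithm can find one [BNSV15]. The next theorem gives a weaker guarantee. A gap may carry large mass, provided that almost all of it is concentrated on a very small fraction of the gap. A low-degree polynomial cannot explain such mass in any case.

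**Theorem 10.** *Let $w\in(0,1]$, $\Lambda\ge1$, $0<\delta\le\varepsilon\le1$, and*
$$n\ge\frac{C}{w\varepsilon}\log\frac{2\Lambda\varepsilon}{w\delta}.$$
*The algorithm* `Find-Grid` *is $(\varepsilon,\delta)$-private, runs in time $n\cdot\mathrm{polylog}(n\Lambda)$, and outputs a set $G$ with $2\le|G|\le98/w$. Given draws from any distribution $p$, with probability at least $19/20$ every bounded open interval $U$ disjoint from $G$ satisfies*
$$\int_U\min\{p^\circ(x),\,\Lambda/|U|\}\,dx\le6w.\tag{3}$$

#### 3.2.1 Intuition for the algorithm

Consider all *dyadic intervals* $[j2^i,(j+1)2^i)$ with $i,j\in\mathbb Z$. Infinitely many of them contain a given cluster of points. In only finitely many is the cluster spread out relative to the length of the interval.

We visit the dyadic intervals from short to long, and *freeze* an interval with a probability that grows exponentially with the number of spread-out points in it. The points of a frozen interval are deleted. This is a bottom-up computation in the style of hierarchical heavy hitters, for which see [BCK+24], with counts replaced by a measure of spread.

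One point may influence the decisions at many scales, but it influences at most one decision to freeze. So adding a point can at most double the probability of an outcome, apart from a rare event. This one-sided argument comes from private set cover [GLM+10]. Subsampling turns it into a two-sided guarantee, as observed by Ghazi, Kamath, Kumar, Manurangsi and Sealfon [GKK+24].

#### 3.2.2 The algorithm

Let $\theta=w/(2\Lambda)$. For a finite multiset $Y$ and a dyadic interval $v$, the *spread* $s_v(Y)$ is the largest $s\ge0$ with the following property: for some real $z$, at least $s$ points of $Y\cap v$ are at most $z$, and at least $s$ are at least $z+\theta|v|$. Adding a point to $Y$ raises $s_v(Y)$ by $0$ or $1$, and by $0$ if the point lies outside $v$.

Let $m$ be the least positive integer such that, with $M=24m/w$,
$$\frac{10M^2}{\theta}\,2^{-m/2}\le\frac{\delta}{100\,\varepsilon}.\tag{4}$$
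Then $m=O(\log(2\Lambda\varepsilon/(w\delta)))$, so $\rho:=M/n\le\varepsilon/3$. Define $\phi(0)=0$, and $\phi(s)=\min\{1,2^{s-m}\}$ for $s\ge1$.

> **Algorithm** `Find-Grid`
>
> **Input:** $n$ points and the parameters above.
>
> 1. Form a multiset $X$ by keeping each input point independently with probability $\rho$. Set $Y=X$.
>
> 2. Call a dyadic interval $v$ a *candidate* if $s_v(X)>0$. Visit the candidates in order of increasing length. On visiting $v$, freeze it with probability $\phi(s_v(Y))$. If $v$ is frozen, delete from $Y$ all points in $v$.
>
> 3. Let $G$ consist of $0$, $1$ and the endpoints of all frozen intervals. Output $G$ if $|G|\le98/w$, and output $\{0,1\}$ otherwise.

#### 3.2.3 Analysis of the algorithm and proof of Theorem 10

**Lemma 11.** *A multiset of $k\ge1$ points has at most $k(1+\log_2(k/\theta))\le2k^2/\theta$ candidates.*

*Proof.* A candidate $v$ contains two points at distance at least $\theta|v|$. It therefore contains two consecutive points $x<x'$ with
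$$x'-x<|v|\le k(x'-x)/\theta.$$
For each consecutive pair, at most $1+\log_2(k/\theta)$ dyadic intervals containing $x$ have a length in this range. ∎

This proof also shows how to list the candidates. If $Y$ is kept in a balanced search tree with order statistics, each spread can be computed by binary search in time $O(\log^2n)$. The claimed running time follows.

**Lemma 12.** `Find-Grid` *is $(\varepsilon,\delta)$-private.*

*Proof.* Let $P_X$ be the distribution of the family of intervals frozen in Step 2 when the subsample is $X$. Fix a finite family $\mathcal F$ of dyadic intervals. For each dyadic $v$, let $s_v$ be the spread in $v$ of those points of $X$ that lie in no member of $\mathcal F$ strictly contained in $v$. Since $\phi(0)=0$, we can write
$$P_X(\mathcal F)=\prod_{v\in\mathcal F}\phi(s_v)\prod_{v\notin\mathcal F}\big(1-\phi(s_v)\big),$$
where $v$ ranges over all dyadic intervals and all but finitely many factors equal one.

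Add a point $x$ to $X$, and let $s'_v$ be the new values for the same family $\mathcal F$. We have $s_v\le s'_v\le s_v+1$, so the second product cannot increase. In the first product, the only factor that can change belongs to the smallest member $v$ of $\mathcal F$ containing $x$. That factor at most doubles, unless $s_v=0$ and $s_v'=1$.

In this exceptional case, the run on $X+x$ freezes an interval of spread one. By Lemma 11 and a union bound over the candidates, for every event $E$,
$$P_{X+x}(E)\le2P_X(E)+\frac{2(|X|+1)^2}{\theta}\,2^{1-m}.\tag{5}$$

Now consider two inputs that share $n-1$ entries, the remaining entry being $x$ in one and $x'$ in the other. Let $X$ be the random subsample of the shared entries, and let $P=\mathbb E\,P_X(E)$. We have $\mathbb E(|X|+1)^2\le5M^2$. By (4) and (5), $\mathbb E\,P_{X+x}(E)\le2P+\delta/\varepsilon$.

On the first input, the probability of $E$ is therefore
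$$(1-\rho)P+\rho\,\mathbb E\,P_{X+x}(E)\le(1+\rho)P+\delta .$$
On the second input it is at least $(1-\rho)P$. Since $(1+\rho)/(1-\rho)\le e^{3\rho}\le e^\varepsilon$, the frozen family is $(\varepsilon,\delta)$-private. Step 3 is post-processing. ∎

**Proof of Theorem 10.** It remains to prove (3). We claim that each of the following events fails with probability at most $1/100$:

1. $|X|\le2M$.
2. Every frozen interval has spread at least $m/2$ when it is frozen.
3. Every interval $J$ with $p(J)\ge w$ contains at least $m$ points of $X$.

The first claim is a Chernoff bound. The second follows from Lemma 11 and (4).

For the third, generate the draws by applying the quantile function of $p$ to uniform points of $(0,1)$. Cut $(0,1)$ into $\lceil2/w\rceil\le 3/w$ equal open blocks. The preimage of $J$ is an interval of length at least $w$, so it contains a block. The number of retained points in a block is binomial with mean at least $Mw/3=8m$. It is less than $m$ with probability at most $e^{-3m}$, and $(3/w)e^{-3m}\le1/100$ by (4).

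Assume all three events. Each frozen interval deletes at least $m$ points, so at most $2M/m=48/w$ intervals are frozen. Hence Step 3 outputs the full set $G$.

Let $U=(a,b)$ be disjoint from $G$, and let $r=\min\{p^\circ,\Lambda/|U|\}$. Suppose for a contradiction that $\int_Ur>6w$. Since $0\notin U$, some dyadic interval contains $U$. The midpoint $z$ of the smallest such interval lies in $U$. Let $W$ be one of $(a,z)$ and $(z,b)$ with $\int_Wr>3w$. Let $v$ be the smallest dyadic interval that contains $W$ and has $z$ as an endpoint. Then $|v|<2|W|\le2|U|$.

Every dyadic interval contained in $v$ that meets $W$ has an endpoint in $U$, namely its endpoint on the side of $z$. No such interval is frozen, because $U$ is disjoint from $G$. In particular $v$ is not frozen, and no point of $X\cap W$ is deleted by an interval shorter than $v$.

Split $W$ into three consecutive intervals, on each of which $r$ has integral greater than $w$. The two outer intervals each contain at least $m$ points of $X$. Since $r\le\Lambda/|U|$, the middle interval has length at least $w|U|/\Lambda\ge\theta|v|$.

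So $v$ is a candidate, and its spread is at least $m$ when it is visited. It is then frozen with probability one, which is a contradiction. ∎

### 3.3 Proofs of Theorem 1 and Corollary 2

To *trim* a bounded interval $J$ to a grid $G$, replace it by the interval $J'$ between the first and last points of $G$ in the closure of $J$. If there are fewer than two such points, $J'$ is empty. Up to finitely many points, $J\setminus J'$ consists of at most two open intervals disjoint from $G$.

**Proof of Theorem 1.** Run `Find-Grid` with $w=\alpha/t$, $\Lambda=24D^2$ and privacy parameters $(\varepsilon/2,\delta)$. Then run `Learn-on-Grid` on its output with privacy parameter $\varepsilon/2$. The composition is $(\varepsilon,\delta)$-private.

The grid has $N=O(t/\alpha)$ cells, and $t/\alpha\le\varepsilon/\delta$. So the sample sizes and running times of Theorems 5 and 10 are within the claimed bounds. Both accuracy guarantees hold with probability at least $9/10$.

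Let $q\in\mathcal P_{t,d}$. As before we may assume $\|p-q\|\le1$, so that $\|q\|\le2$. Trim each interval of $q$ to $G$, and set the function to zero on the parts removed. The result $q'$ is aligned with $G$.

Let $U$ be one of the at most $2t$ parts removed. Lemma 4(i) gives $|q|\le\Lambda/|U|$ on $U$. We also have the pointwise inequality
$$p^\circ\le|p^\circ-q|+\min\{p^\circ,|q|\}.\tag{6}$$
The singular part of $p$ contributes equally to $\|p-q\|$ and $\|p-q'\|$. So (3) and (6) give
$$\|p-q'\|\le\|p-q\|+2t\cdot6w=\|p-q\|+12\alpha .$$
Theorem 5 now yields $\|h-p\|\le(2+\gamma)\|p-q\|+51\alpha$. Taking the infimum over $q$ and rescaling $\alpha$ completes the proof. ∎

**Proof of Corollary 2.** We use two approximation results from [CDSS14a]. A Gaussian density is within $L_1$ distance $\alpha$ of a function with $O(1)$ polynomial pieces of degree $O(\log(1/\alpha))$. A log-concave density is within $L_1$ distance $\alpha$ of a function in $\mathcal P_{t_0,1}$, where $t_0=\tilde O(\alpha^{-1/2})$.

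Part (a) is Theorem 1 with $t=O(k)$ and $d=O(\log(1/\alpha))=O(\log(\varepsilon/\delta))$, after decreasing $\alpha$ and $\delta$ by constant factors.

For part (b), a direct use of Theorem 1 would pay $\log(\varepsilon/\delta)$ for every linear piece. We avoid this by locating only the $k$ components. Run `Find-Grid` with $w=\alpha/k$ and $\Lambda=2(1+\ln(1/\alpha))$ to obtain $G$. Divide each bounded gap of $G$ into $S=\lceil2t_0\Lambda/\alpha\rceil$ equal cells to obtain $G'$. Then run `Learn-on-Grid` on $G'$ with $t=O(kt_0)$ and $d=1$. Since $|G'|=\tilde O(k/\alpha^{5/2})$, the sample size and running time are as claimed.

Let $f=\sum_i\lambda_if_i$ be a mixture of $k$ log-concave densities. A log-concave density with standard deviation $\sigma$ is at most $1/\sigma$, and has mass at most $e^{1-s}$ at distance more than $s\sigma$ from its mean [LV07, Lemmas 5.5 and 5.7]. So there is an interval $J_i$ that carries all but $\alpha$ of the mass of $f_i$ and satisfies $f_i\le\Lambda/|J_i|$. Trim $J_i$ to $G$ to obtain $J_i'$, and let $f'=\sum_i\lambda_if_i\mathbf 1_{J_i'}$.

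For $x,y\ge0$ we have
$$|p^\circ-x|\le|p^\circ-x-y|+\min\{p^\circ,y\}.$$
This is clear if $x\ge p^\circ$, and otherwise follows from (6) applied to $p^\circ-x$. Removing the at most $2k$ trimmed parts one at a time and using (3), we get $\|p-f'\|\le\|p-f\|+13\alpha$.

Let $q_i\in\mathcal P_{t_0,1}$ be within distance $\alpha$ of $f_i$. Obtain $E_i$ from $J_i'$ by deleting the cells of $G'$ that contain a breakpoint of $q_i$. Each deleted cell has length at most $|J_i|/S$, so their total mass under $f_i$ is at most $2t_0\Lambda/S\le\alpha$.

The function $q=\sum_i\lambda_iq_i\mathbf 1_{E_i}$ has $O(kt_0)$ linear pieces, is aligned with $G'$, and satisfies $\|q-f'\|\le2\alpha$. Theorem 5 and a rescaling of $\alpha$ complete the proof. ∎

## 4 Lower bounds on private learning

In this section we prove the precise form of Theorem 3. The proof adapts two known arguments: the coupling form of Assouad's method [ASZ21], and the packing argument used for Gaussian mixtures in [AMN24].

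**Theorem 13.** *Let $t\ge2$, $\alpha\le1/100$, $\varepsilon\le1$ and $0<\delta\le\varepsilon/4$. Suppose that an $(\varepsilon,\delta)$-private algorithm, given $n$ draws from any density $p\in\mathcal P_{t,d}$, outputs $h$ with $\|h-p\|\le\alpha$ with probability at least $9/10$. Then*
$$n=\Omega\left(\frac{tD}{\alpha^2}+\frac{tD}{\alpha\varepsilon}+\frac{t\log(\varepsilon/\delta)}{\alpha\varepsilon}\right).$$
*The third term is also a lower bound for learning mixtures of $t$ Gaussians.*

We first show that one polynomial piece can imitate $\Omega(D)$ separate bins.

**Proposition 14.** *There are $\max\{1,\lfloor D/60\rfloor\}$ probability densities $u_j$ on $[-1,1]$, each a polynomial of degree at most $d$, such that $\|\sum_ja_ju_j\|\ge\frac12\sum_j|a_j|$ for all real $a_j$.*

*Proof.* If $D<60$, take the uniform density. Otherwise let
$$\Phi(\varphi)=\frac1{2\pi D}\left(\frac{\sin(D\varphi/2)}{\sin(\varphi/2)}\right)^2$$
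be the Fejér kernel. It has degree $d$, integrates to one over $[-\pi,\pi]$, and is at most $\pi/(2D\varphi^2)$ there. So at least $0.9$ of its mass lies within $10\pi/D$ of zero.

Choose $\lfloor D/60\rfloor$ disjoint windows of length $20\pi/D$ in $[\pi/3,2\pi/3]$, with centers $\varphi_j$. The function $\Phi(\varphi-\varphi_j)+\Phi(\varphi+\varphi_j)$ is even in $\varphi$, so it is a polynomial of degree at most $d$ in $x=\cos\varphi$. Normalize it to a density $u_j$ in $x$, and let $A_j$ be the image of the $j$-th window.

The change of variables has weight $\sin\varphi$, which is at least $\sqrt3/2$ on the windows and at most one elsewhere. Hence $u_j(A_j)\ge3/4$. Integrating $|\sum_ia_iu_i|$ over the disjoint sets $A_j$ gives at least $(\frac34-\frac14)\sum_j|a_j|$. ∎

**Proof of Theorem 13.** Let $\lambda=100\alpha$.

*The first two terms.* Place copies of the densities of Proposition 14 on $t$ disjoint intervals, and keep an even number $k=\Omega(tD)$ of them. For $b\in\{\pm1\}^{k/2}$, let $p_b\in\mathcal P_{t,d}$ be the mixture that gives the $i$-th pair the weights $(1+\lambda b_i)/k$ and $(1-\lambda b_i)/k$.

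Given $h$, find the mixture of the $k$ densities closest to it, and guess each $b_i$ by comparing the two weights of its pair. If $\|h-p_b\|\le\alpha$, then by Proposition 14 the weights have total error at most $4\alpha$. Each wrong guess contributes at least $2\lambda/k$ to this error, so at most $4\%$ of the guesses are wrong. For uniformly random $b$ and $i$, the guess is therefore correct with probability at least $0.86$.

It follows that there are $b,b'$ differing in one coordinate for which the two distributions of the output are at total variation distance at least $0.72$.

The squared Hellinger distance between $p_b$ and $p_{b'}$ is at most that between their weight vectors, which is $O(\lambda^2/k)$. This forces $n=\Omega(k/\alpha^2)$.

Samples from $p_b$ and $p_{b'}$ can also be coupled so that they differ in at most $2n\lambda/k$ entries in expectation. Changing one entry moves the distribution of the output by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. So $0.72\le4n\lambda\varepsilon/k$, and $n=\Omega(k/(\alpha\varepsilon))$.

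*The third term.* Fix an integer $L$ and take $t-1$ disjoint blocks in $[1,\infty)$, each made of $L$ unit cells. Choose a uniformly random cell $z_i$ in each block, independently. Let $p$ place mass $1-\lambda$ uniformly on $[0,1)$, and mass $\lambda/(t-1)$ uniformly on each chosen cell. Then $p\in\mathcal P_{t,0}$. For Gaussian mixtures, replace each uniform component by a Gaussian of sufficiently small variance centered in its cell.

Given $h$, guess that $z_i$ is the cell of block $i$ with the largest mass under $h$. A wrong guess contributes at least $\lambda/(2(t-1))$ to $\|h-p\|$. So at most $2\%$ of the guesses are wrong when the algorithm succeeds. Hence for some $i$ the guess is correct with probability at least $0.88$.

By Markov's inequality, with probability at least $3/4$ at most $g=4n\lambda/(t-1)$ draws come from the component in block $i$. Replace all draws from that component by $0$. The modified input is independent of $z_i$, so on it the guess is correct with probability $1/L$.

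Applying the definition of privacy along at most $g$ changes multiplies a probability by at most $e^{\varepsilon g}$ and adds at most $\delta e^{\varepsilon g}/\varepsilon$. Therefore
$$0.88-0.25\le e^{\varepsilon g}\left(\frac1L+\frac\delta\varepsilon\right).$$
Letting $L\to\infty$ gives $\varepsilon g\ge\ln(\varepsilon/(2\delta))\ge\frac12\ln(\varepsilon/\delta)$. That is, $n=\Omega(t\log(\varepsilon/\delta)/(\alpha\varepsilon))$. ∎
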